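# Crowdsourced Clustering: Optimal Non-Adaptive Queries for Two Clusters, Weak Workers and Few Repeats

Claude

*Autonomous unpublished manuscript*

## Abstract

Vinayak and Hassibi compared random edge queries with random triangle queries for crowdsourced clustering, and left open how the queries should best be chosen. We answer this question for two equally likely clusters, in the limit of many items and weak workers. We allow every non-adaptive design that spends a vanishing amount of information on any one pair, for instance every design that never shows a pair twice. We prove a lower bound on the fraction of misclassified items for all such designs and all decoders, and match it at every budget with a linear-time decoder. Random queries, with a vanishing share of reference queries, are optimal when the target error is at most 5%. As the target approaches chance, they are wasteful by an unbounded factor. Under optimal designs, a triangle is worth three edges of the same strength in the first case and only two in the second. Consequently, in the conditional block model with queries priced by entropy, triangles are cheaper at high accuracy and edges are cheaper at low accuracy.

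## 1 Introduction

A crowd of non-experts can sort a collection of images by comparing a few images at a time. The requester has to decide how many items each query shows, and which items are shown together. Vinayak and Hassibi [1] studied the first decision. They sampled pairs (edges) or triples (triangles) uniformly at random, priced a query by its entropy or its response time, and found that triangles give better clusterings for the same cost. They raised the second decision but did not resolve it.

The two decisions interact. Suppose that we have photographs of two similar bird species and a small budget. Comparing two random photographs is of little use, since we know almost nothing about either. It is better to spend heavily on a few photographs and compare the rest against those. Every edge can then join a well-known item to an unknown one. A triangle cannot be used so efficiently, because at most two of its three pairs join items of different kinds. To turn this observation into a theorem, we need a sharp lower bound that holds however the queries are arranged.

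### 1.1 Our Contribution

All our results concern two equally likely clusters, weak workers with a known confusion matrix, and non-adaptive designs with few repeats. Sections 1.2, 2 and 4 make these terms precise. For queries of any fixed size $m$, we show the following.

1. We determine the smallest achievable error at every budget (Theorems 1 and 2). The lower bound assumes no randomness, regularity or expansion in the design.
2. Under optimal designs, an $m$-item query is worth between $\lfloor m^2/4\rfloor$ and $\binom m2$ edges of the same strength. The upper value is attained at every error up to 5%, and the lower value is the limit as the error tends to $1/2$ (Theorem 3).
3. In the conditional block model of [1] with entropy prices, neither edges nor triangles are better at all accuracies (Corollary 1).

### 1.2 Problem Setup

There are $n$ items with independent uniform labels $\sigma_v\in\{\pm1\}$. A *query* is an ordered tuple of $m\ge2$ distinct items. Edges have $m=2$ and triangles have $m=3$.

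**Design:** A design is a list of $T$ queries, fixed before any answer is seen. Its *multiplicity* $L$ is the largest number of queries that contain the same pair.

**Error:** A decoder sees the design and all the answers, and outputs $\hat\sigma\in\{\pm1\}^n$. Since the clusters have no names, its error is
$$\mathbb E\,\min_{\pm}\ \frac1n\,\#\{v:\hat\sigma_v\ne\pm\sigma_v\}.$$

### 1.3 Related Works

[2, 3, 4] study exact recovery from noisy pairwise comparisons, and the algorithms in [2, 3] already compare items against a small reference set. [5, 6] contrast random and adaptive sampling. These works aim at vanishing error, whereas we seek the exact budget for a constant error.

[7, 8] give coding-theoretic lower bounds over query designs. In our notation, the rate–distortion argument of [7] gives $b\ge 2(\ln 2-H(\varepsilon))$, where $H$ is the binary entropy in nats. This bound does not distinguish edges from triangles, and it stays bounded as $\varepsilon\to0$.

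Exact asymptotics are known for homogeneous observations [9] and for models with a block or limiting variance profile [10, 11]. The function $F$ below and its fixed-point equations come from that literature, which analyzes a given observation pattern. For arbitrary graphs, the closest results are the information-percolation bounds of [12, 13]. They replace noisy answers by erasures, and so lose the exact accuracy. Our Proposition 1 shows that the mean-field equations themselves hold as inequalities, on average, for every design with few repeats. It is an inference analogue of the mean-field bound for ferromagnets [14].

Our proofs borrow the comparison with erasure channels from [13], the device of revealing a few labels from [15, 16], and irregular degrees and density evolution from coding theory [17].

## 2 Models

Answers lie in a finite set and are independent given the labels. A query with labels $z\in\{\pm1\}^m$ receives the answer $y$ with probability $\Pr(y|z)=\Pr(y|-z)$. The Fourier expansion of this confusion matrix is
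$$\Pr(y|z)=\nu(y)\Big(1+\sum_{i<j}a_{ij}(y)z_iz_j+R(y,z)\Big).\tag{2.1}$$
Here $\nu$ is the marginal law of the answer, and $R$ collects the terms of degree at least four. We write $a_{ji}=a_{ij}$.

**Strength:** We assume that $w:=\sum_y\nu(y)a_{ij}(y)^2$ is positive and is the same for all pairs. The equality is automatic when the order of presentation is irrelevant. We call $w$ the *strength* of the crowd.

**Weak Workers:** A crowd is *$\kappa$-regular* if $|a_{ij}|\le\kappa\sqrt w$ and $|R|\le\kappa w$ everywhere. We study $w\to0$ with $m$ and $\kappa$ fixed. For edges and triangles $R=0$, so regularity holds whenever every $\nu(y)\ge\kappa^{-2}$.

**Block Models:** In the stochastic block model, a pair is declared similar with probability $p$ inside a cluster and $q$ across clusters. Take $p=(1+\theta)/2$ and $q=(1-\theta)/2$. An edge query then has strength $\theta^2$ and entropy one bit.

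The conditional block model (CBM) of [1] draws three such edges and conditions on their forming one of the five partitions of the triple. Let $y_{ij}=1$ if $y$ groups $i$ with $j$, and $y_{ij}=-1$ otherwise. The average of $y_{ij}$ over the five partitions is $-1/5$, so
$$\Pr(y|z)=\frac15\Big(1+\theta\sum_{i<j}\big(y_{ij}+\tfrac15\big)z_iz_j+O(\theta^2)\Big).$$
As $\theta\to0$, this crowd is regular, its strength is $(24/25+o(1))\theta^2$, and its entropy tends to $\log_25$ bits.

## 3 Value of a Query

A query carries $\binom m2$ pairs, each of strength $w$. We therefore define the *budget* of a design as
$$b=\binom m2\frac{wT}{n}.$$
Any price per query, such as entropy or time, converts $b$ into a cost.

Many weak answers about one item act like a single observation $\sqrt s\,\sigma_v+Z$, with $Z$ standard normal. We call $s$ the item's *signal level*. The mean square of the posterior mean and the probability of error for this observation are, respectively,
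$$F(s)=\mathbb E\tanh(s+\sqrt sZ),\qquad G(s)=\Pr(Z>\sqrt s).$$
We put $F(\infty)=1$ and $G(\infty)=0$. Informally, showing $v$ with an item of level $s$ raises the level of $v$ by $wF(s)$. The value of a query thus depends on the levels of the items that it shows.

## 4 The Smallest Error for a Fixed Budget

For $0\le\lambda<1/2$, let $\psi_\lambda(s)=(\lambda-G(s))_+/s$, with $\psi_\lambda(0)=\psi_\lambda(\infty)=0$. Define
$$\mu_m(\lambda)=\binom m2^{-1}\max_{s_1,\dots,s_m\in[0,\infty]}\ \sum_{i\ne j}\psi_\lambda(s_i)F(s_j),\qquad
\mathcal E_m(b)=\sup_{0\le\lambda<1/2}\big(\lambda-b\,\mu_m(\lambda)\big).\tag{4.1}$$
The sum runs over ordered pairs.

**Theorem 1** *For every $m,\kappa$ and $b,\delta>0$, there is $\eta>0$ such that the following holds. Let the crowd be $\kappa$-regular, let $n\ge1/\eta$, and let the design have budget at most $b$ and satisfy $Lw\le\eta$. Then every decoder has error at least $\mathcal E_m(b)-\delta$.*

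Deciding one pair by repetition alone takes order $1/w$ queries. The condition $Lw\le\eta$ permits a small fraction of that number. For weak workers it includes all designs of bounded multiplicity.

**Theorem 2** *For every $m,\kappa$ and $b,\delta>0$, there is $\eta>0$ such that the following holds. For every $\kappa$-regular crowd with $w\le\eta$ and all sufficiently large $n$, some design with $L=1$ and budget at most $b$ admits a decoder with error at most $\mathcal E_m(b)+\delta$. With the other parameters fixed, the decoder runs in time $O(n)$.*

We give the main ideas here and the full proofs in the supplementary material.

For the lower bound, we reveal a small random fraction of the labels. The answers involving a typical item $v$ say no more about its neighbors than a bounded number of further revealed labels would. Since no pair is heavily repeated, those labels are spread over many items, and they are statistically invisible among the ones already revealed. The answers involving $v$ are therefore nearly independent given its label and the other data, however many short cycles the design has. This bounds the level of each item in terms of its neighbors. Summing these bounds charges at most $w\binom m2\mu_m(\lambda)$ to each query.

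The matching design divides the items into $m$ groups, possibly of very different sizes, and draws one item from each group for every query. We use a mixture of such designs and decode by belief propagation.

## 5 Edges vs Triangles under the Best Designs

The *critical budget* for error $\varepsilon\in(0,1/2)$ is the value below which $\varepsilon$ is unattainable, and above which it is attainable, in the limit of Theorems 1 and 2. It equals
$$B_m(\varepsilon)=\sup_{\varepsilon<\lambda<1/2}\frac{\lambda-\varepsilon}{\mu_m(\lambda)}.\tag{5.1}$$
At equal strength, one $m$-item query therefore replaces
$$\rho_m(\varepsilon)=\binom m2\frac{B_2(\varepsilon)}{B_m(\varepsilon)}$$
edge queries.

**Theorem 3** *In the setting of Theorems 1 and 2, let $s_0$ solve $G(s_0)=\varepsilon$.*

1. *If all but a vanishing share of the budget goes to uniformly random queries, the critical budget is $B_{\rm rand}(\varepsilon)=s_0/(2F(s_0))>1/2$.*
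2. *For every $\varepsilon$, we have $\lfloor m^2/4\rfloor\le\rho_m(\varepsilon)\le\binom m2$.*
3. *As $\varepsilon\to1/2$,*
$$B_m(\varepsilon)\sim 2\pi\Big(\frac12-\varepsilon\Big)^2\frac{\binom m2}{\lfloor m^2/4\rfloor},\qquad\text{and so}\qquad \rho_m(\varepsilon)\to\lfloor m^2/4\rfloor .$$
4. *If $\varepsilon\le0.05$, then $B_m(\varepsilon)=B_{\rm rand}(\varepsilon)$, and so $\rho_m(\varepsilon)=\binom m2$.*

At 95% accuracy or more, the random sampling of [1] thus cannot be improved within our class of designs, even by a constant factor. Near chance, it can be improved by an unbounded factor. We have not optimized the constant $0.05$.

**Corollary 1** *Consider the block models of Section 2 as $\theta\to0$, with each query priced by its entropy. Among the designs of Theorems 1 and 2, the least cost of error $\varepsilon$ with edges, divided by the least cost with CBM triangles, is*
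$$\frac{24\,\rho_3(\varepsilon)}{25\log_25}.$$
*This ratio equals $72/(25\log_25)\approx1.24$ for $\varepsilon\le0.05$. It tends to $48/(25\log_25)\approx0.83$ as $\varepsilon\to1/2$.*

*Proof.* To leading order, the two costs are $nB_2/\theta^2$ and $nB_3\log_25\big/\big(3\cdot\tfrac{24}{25}\theta^2\big)$. ∎

With random queries the ratio is about $1.24$ at every error, by part 1 of Theorem 3. This agrees with the findings of [1], and the reversal appears only once the designs are optimized. Under the response-time price of $1.5$ edges per triangle suggested in [1], the ratio lies between $1.28$ and $1.92$, so triangles remain cheaper throughout.

## 6 Summary

For two clusters and weak workers, we found the exact trade-off between budget and error over non-adaptive designs with few repeats. Random queries are optimal at high accuracy, and designs with unequal degrees are much better at low accuracy. The fact that the three pairs of a triangle share items costs nothing in the first case, and up to a third of its value in the second. Our results do not cover heavily repeated pairs, adaptive designs or more than two clusters.

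## References

[1] R. Korlakai Vinayak and B. Hassibi. Crowdsourced clustering: Querying edges vs triangles. *NIPS*, 2016.

[2] A. Mazumdar and B. Saha. Clustering with noisy queries. *NIPS*, 2017.

[3] K. G. Larsen, M. Mitzenmacher, and C. Tsourakakis. Clustering with a faulty oracle. *WWW*, 2020.

[4] E. Abbe, A. S. Bandeira, A. Bracher, and A. Singer. Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. arXiv:1404.4749.

[5] S.-Y. Yun and A. Proutière. Community detection via random and adaptive sampling. *COLT*, 2014.

[6] S. Basu, M. Mukherjee, L. Oettershagen, and S. Thejaswi. Query-limited community recovery in stochastic block models. arXiv:2606.02055.

[7] F. Lahouti and B. Hassibi. Fundamental limits of budget-fidelity trade-off in label crowdsourcing. *NIPS*, 2016.

[8] A. Mazumdar and S. Pal. Semisupervised clustering, AND-queries and locally encodable source coding. *NIPS*, 2017.

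[9] Y. Deshpande, E. Abbe, and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference*, 2017.

[10] D. Alberici, F. Camilli, P. Contucci, and E. Mingione. The multi-species mean-field spin-glass on the Nishimori line. *J. Stat. Phys.*, 2021.

[11] A. Guionnet, J. Ko, F. Krzakala, and L. Zdeborová. Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

[12] E. Abbe and E. Boix. An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227.

[13] Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2020.

[14] C. J. Thompson. Upper bounds for Ising model correlation functions. *Comm. Math. Phys.*, 1971.

[15] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.

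[16] A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313.

[17] T. Richardson and R. Urbanke. *Modern Coding Theory*. Cambridge University Press, 2008.

---

# Supplementary Material

Information is measured in nats. We use Pinsker's inequality in the form $\|\pi-\pi'\|_1^2\le2\,\mathrm{KL}(\pi\|\pi')$.

## A Estimating One Item

The variable $\Lambda=s+\sqrt sZ$ has density $e^{y-s/2}$ with respect to $N(0,s)$. Also, $1-\tanh y=e^{-y}\operatorname{sech}y$. These two facts give $F(s)=\mathbb E\tanh^2\Lambda$. Together with $\frac{d}{ds}\mathbb Ef(\Lambda)=\mathbb E(f'+\frac12f'')(\Lambda)$, they also give
$$F'(s)=e^{-s/2}\,\mathbb E\operatorname{sech}^3(\sqrt sZ).\tag{A.1}$$
Thus $F$ is increasing and strictly concave, with $F(0)=0$ and $F'(0)=1$. Next,
$$g(s):=-G'(s)=\frac{e^{-s/2}}{2\sqrt{2\pi s}},$$
so $G$ is decreasing and convex. For $r\ge0$ we get
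$$F(s+r)\le F(s)+r,\qquad G(s+r)\ge G(s)-\sqrt r.\tag{A.2}$$

**Lemma 1.** *An item with a uniform label $\sigma$ occurs in at most $D/w$ queries, at position $i_t$ in query $t$. The other labels of query $t$ have an arbitrary joint law with means $M_{t,j}$. They are drawn independently of $\sigma$ and independently for different queries. Put*
$$S=\sum_t\sum_y\nu(y)A_t(y)^2,\qquad A_t(y)=\sum_{j\ne i_t}a_{i_tj}(y)M_{t,j}.$$
*Given the answers, the posterior mean of $\sigma$ has mean square $F(S)+o(1)$, and the Bayes error is $G(S)+o(1)$. The $o(1)$ terms vanish as $w\to0$, uniformly for fixed $m,\kappa,D$.*

*Proof.* By (2.1), answer $t$ has law $P_\pm=\nu(1\pm A_t+C_t+O(w))$ given $\sigma=\pm1$, where $A_t$ and $C_t$ are $O(\sqrt w)$. Hence $\ell_t:=\frac12\ln(P_+/P_-)=A_t+O(w)$.

Expanding $x\ln x-x+1$ at $x=1$ shows that both $\mathrm{KL}(P_+\|P_-)$ and $\mathrm{KL}(P_-\|P_+)$ equal $2\sum_y\nu A_t^2+O(w^{3/2})$. So, given $\sigma$, the mean and the variance of $\sigma\ell_t$ are both $\sum_y\nu A_t^2+O(w^{3/2})$.

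Given $\sigma$, the sum $\sigma\sum_t\ell_t$ therefore has independent terms of size $O(\sqrt w)$, and its mean and variance are $S+o(1)$. The numbers $S$ are bounded. Along any sequence on which they converge to some $s$, the sum converges in law to $N(s,s)$.

The posterior mean is $\tanh\sum_t\ell_t$, and the Bayes error is $\frac12\mathbb E(1-|\tanh\sum_t\ell_t|)$. Both quantities in the lemma are thus expectations of bounded, continuous, even functions of the sum. They converge to their values for the Gaussian observation, which are $F(s)$ and $G(s)$. ∎

## B Proof Details: The Lower Bound

We may condition on any randomness in the design. Let $w_{uv}$ be $w$ times the number of queries containing both $u$ and $v$, with $w_{vv}=0$, and let $d_v=\sum_uw_{uv}$. Then
$$w_{uv}\le Lw\le\eta,\qquad\sum_vd_v\le2bn.$$

Fix $\tau\in(0,1)$ and $D>0$. Call $v$ *light* if $d_v\le D$, and *heavy* otherwise. Reveal the labels of a random set $\mathcal P$ that contains each item independently with probability $\tau$. Let $\mathcal D$ consist of all answers, the set $\mathcal P$ and its labels. Put
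$$M_v=\mathbb E[\sigma_v|\mathcal D],\qquad x_v=\mathbb EM_v^2,\qquad e_v=\tfrac12\mathbb E(1-|M_v|),\qquad s_v=\sum_uw_{uv}x_u.$$
In this section, $o(1)$ refers to $\eta\to0$ with $m,\kappa,b,\tau,D$ fixed. It is uniform in $n$, the design, the crowd and the item.

**Proposition 1.** *There are numbers $\delta_v\ge0$ with $\frac1n\sum_v\delta_v\le\tau+o(1)$ such that every light item satisfies*
$$x_v\le F(s_v)+\delta_v,\qquad e_v\ge G(s_v)-\delta_v.$$

### B.1 Removing One Item

**Lemma 2.** *Let $\mathcal P$ contain each element of a finite set independently with probability $\tau$. Let $U,U'$ be independent copies of a random subset, independent of $\mathcal P$. Then*
$$\mathrm{TV}(\mathcal P\cup U,\mathcal P)\le\tfrac12\big(\mathbb E\tau^{-|U\cap U'|}-1\big)^{1/2}.$$

*Proof.* This is the usual second moment calculation. The likelihood ratio at a set $J$ is $\mathbb E_U[\tau^{-|U|}\mathbf 1\{U\subseteq J\}]$. Its second moment is $\mathbb E\tau^{|U\cup U'|-|U|-|U'|}=\mathbb E\tau^{-|U\cap U'|}$. Now apply Cauchy–Schwarz. ∎

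Let $Y_{\partial v}$ be the answers to the queries containing $v$. Let $\mathcal C_v$ consist of all other answers, the set $\mathcal P\setminus\{v\}$ and its labels. Note that $\sigma_v$ is independent of $\mathcal C_v$ and the other labels taken together.

**Lemma 3.** *If $v$ is light and $A$ is a set of at most $m-1$ other items, then $I(\sigma_A;Y_{\partial v}\mid\sigma_v,\mathcal C_v)=o(1)$.*

*Proof.* Let $\xi=\max_{y,z}|\Pr(y|z)/\nu(y)-1|=O(\sqrt w)$. We may assume $\xi\le1/2$. Put $\alpha=4\xi^2=O(w)$.

Suppose that two laws $\pi,\pi'$ of the labels in a query produce answer laws $Q,Q'$. Then $|Q-Q'|\le\nu\xi\|\pi-\pi'\|_1$ and $Q'\ge\nu/2$, so
$$\mathrm{KL}(Q\|Q')\le\chi^2(Q\|Q')\le2\xi^2\|\pi-\pi'\|_1^2\le\alpha\,\mathrm{KL}(\pi\|\pi').$$
Write $\sigma_t$ for the labels of query $t$ and $Y_t$ for its answer. Whenever $Y_t$ is independent of $(X,W)$ given $\sigma_t$, it follows that
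$$I(X;Y_t\mid W)\le\alpha\,I(X;\sigma_t\mid W).\tag{B.1}$$

The right side is the information in an observation that shows $\sigma_t$ with probability $\alpha$ and shows nothing otherwise. By the chain rule, we can replace the answers in $Y_{\partial v}$ by such observations, one at a time, without decreasing the information about $\sigma_A$.

Accordingly, select each query containing $v$ independently with probability $\alpha$. Let $U$ be the set of items other than $v$ in the selected queries. Let $h(J)\in[0,m]$ be the conditional entropy of $\sigma_A$ given $\sigma_J$ and the answers to queries not containing $v$. With $\mathcal P'=\mathcal P\setminus\{v\}$, we have
$$I(\sigma_A;Y_{\partial v}\mid\sigma_v,\mathcal C_v)\le\mathbb Eh(\mathcal P')-\mathbb Eh(\mathcal P'\cup U)\le m\,\mathrm{TV}(\mathcal P'\cup U,\mathcal P').$$

Any given item lies in an independent copy $U'$ with probability at most $L\alpha$. Therefore
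$$\mathbb E\tau^{-|U\cap U'|}-1\le\mathbb E\big[\tau^{-|U|}\mathbf 1\{U\cap U'\ne\emptyset\}\big]\le L\alpha\,\mathbb E\big[|U|\tau^{-|U|}\big].$$
The size $|U|$ is at most $m$ times a binomial variable with mean at most $\alpha D/w=O(1)$. The last expectation is therefore bounded. Since $L\alpha=O(\eta)$, Lemma 2 completes the proof. ∎

### B.2 Proof of Proposition 1

**Step 1: The answers at a light item are nearly independent.** List them as $Y_1,\dots,Y_k$, where $k\le D/w$. By (B.1) and Lemma 3,
$$\sum_{t=1}^kI(Y_t;Y_{<t}\mid\sigma_v,\mathcal C_v)\le\alpha\sum_{t=1}^kI(\sigma_t;Y_{<t}\mid\sigma_v,\mathcal C_v)\le k\alpha\cdot o(1)=o(1).$$
The left side is the KL divergence between two laws of $(\sigma_v,\mathcal C_v,Y_{\partial v})$. The first is the true law. In the second, the answers keep their conditional marginals but are independent given $(\sigma_v,\mathcal C_v)$. The two laws are within $o(1)$ in total variation. Hence their minimum mean square errors for $\sigma_v$ differ by $o(1)$, and so do their Bayes errors.

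Given $\mathcal C_v$, the second law is the experiment of Lemma 1, with means $M_u^v:=\mathbb E[\sigma_u|\mathcal C_v]$. Let $S_v$ be the corresponding value of $S$. Allowing for the event $v\in\mathcal P$ and applying Jensen's inequality, we get
$$x_v\le F(\mathbb ES_v)+\tau+o(1),\qquad e_v\ge G(\mathbb ES_v)-\tau-o(1).\tag{B.2}$$

**Step 2: Bounding $\mathbb ES_v$.** Expand the squares in $S_v$ and use $|\sum_y\nu a_{ij}a_{ij'}|\le w$. This gives
$$\mathbb ES_v\le\sum_uw_{uv}\,\mathbb E(M_u^v)^2+w\sum_{t\ni v}\ \sum_{u\ne u'\in t\setminus v}\big|\mathbb EM_u^vM_{u'}^v\big|.$$
The first sum is at most $s_v$, because $\mathcal C_v$ is part of $\mathcal D$. By Pinsker's inequality and Lemma 3,
$$\mathbb E(M_u-M_u^v)^2\le2I(\sigma_u;\sigma_v,Y_{\partial v}\mid\mathcal C_v)=o(1).$$
The second sum has $O(1/w)$ terms, so
$$\mathbb ES_v\le s_v+r_v+o(1),\qquad r_v:=w\sum_{t\ni v}\ \sum_{u\ne u'\in t\setminus v}|\mathbb EM_uM_{u'}|.\tag{B.3}$$

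**Step 3: The cross terms vanish on average.** For $u\ne u'$ we have $\mathbb E\sigma_u\sigma_{u'}=0$. By Pinsker's inequality,
$$|\mathbb EM_uM_{u'}|=|\mathbb E\operatorname{Cov}(\sigma_u,\sigma_{u'}\mid\mathcal D)|\le\sqrt{2I(\sigma_u;\sigma_{u'}\mid\mathcal D)}.$$
Fix $u$ with $d_u>0$. Choose $u'$ with probability $w_{uu'}/d_u$, and put $U=\{u'\}$. Then $\mathbb E\tau^{-|U\cap U'|}-1\le\eta/(\tau d_u)$.

Let $h(J)\in[0,1]$ now be the conditional entropy of $\sigma_u$ given $\sigma_J$ and all answers. Lemma 2 gives
$$\sum_{u'}\frac{w_{uu'}}{d_u}\,I(\sigma_u;\sigma_{u'}\mid\mathcal D)=\mathbb Eh(\mathcal P)-\mathbb Eh(\mathcal P\cup U)\le\frac12\sqrt{\frac{\eta}{\tau d_u}}.$$
Two applications of Jensen's inequality now yield
$$\frac1n\sum_vr_v=\frac{m-2}n\sum_{u,u'}w_{uu'}|\mathbb EM_uM_{u'}|\le\frac mn\Big(\frac\eta\tau\Big)^{1/4}\sum_ud_u^{3/4}\le m\Big(\frac\eta\tau\Big)^{1/4}(2b)^{3/4}=o(1).$$
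By (A.2), (B.2) and (B.3), we may take $\delta_v=\tau+r_v+\sqrt{r_v}+o(1)$. ∎

### B.3 Proof of Theorem 1

Fix $\lambda\in[0,1/2)$. Write $\psi=\psi_\lambda$ and $\Psi=\max\psi<\infty$. Put $\tilde s_v=s_v$ for light items. Put $\tilde s_v=\infty$ and $\delta_v=0$ for heavy items. Then $x_u\le F(\tilde s_u)+\delta_u$ for every $u$. For light $v$,
$$\lambda-e_v\le\psi(s_v)s_v+\delta_v=\psi(\tilde s_v)\sum_uw_{uv}x_u+\delta_v.$$
There are at most $2bn/D$ heavy items. Summing over $v$, we obtain
$$\sum_v(\lambda-e_v)\le\sum_{u,v}w_{uv}\psi(\tilde s_v)F(\tilde s_u)+(1+\Psi D)\sum_v\delta_v+\frac{2bn}D.$$
By (4.1), each query contributes at most $w\binom m2\mu_m(\lambda)$ to the first sum on the right. Hence
$$\frac1n\sum_ve_v\ge\lambda-b\mu_m(\lambda)-\frac{2b}D-(1+\Psi D)(\tau+o(1)).\tag{B.4}$$

It remains to compare this with a decoder $\hat\sigma$ that sees only the answers. Let
$$O=\frac1n\sum_v\hat\sigma_v\sigma_v,\qquad\hat O=\frac1{\tau n}\sum_{v\in\mathcal P}\hat\sigma_v\sigma_v.$$
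The error of the decoder is $\frac12\mathbb E(1-|O|)$. We have $\mathbb E|\hat O-O|\le(\tau n)^{-1/2}$ and $\operatorname{sign}(\hat O)\,O\ge|O|-2|\hat O-O|$. The estimate $\operatorname{sign}(\hat O)\hat\sigma$ uses only $\mathcal D$, so it errs at $v$ with probability at least $e_v$. Thus
$$\text{error of }\hat\sigma\ \ge\ \frac1n\sum_ve_v-(\tau n)^{-1/2}.\tag{B.5}$$
Choose $\lambda$ nearly optimal in (4.1), then $D$ large, then $\tau$ small, and finally $\eta$ small. The theorem follows from (B.4) and (B.5). ∎

## C Proof Details: The Matching Design

A *pattern* is a vector $\mathbf s\in(0,\infty)^m$. Define
$$n_i=\frac1{s_i}\sum_{j\ne i}F(s_j),\qquad N=\sum_in_i,\qquad b(\mathbf s)=\frac1N\binom m2,\qquad\varepsilon(\mathbf s)=\frac1N\sum_in_iG(s_i).$$

**Proposition 2.** *Fix a pattern, $\kappa$ and $\delta>0$. For every $\kappa$-regular crowd with small enough $w$, and then all large $n$, there is a design with $L=1$ and budget at most $b(\mathbf s)+\delta$ on which a linear-time decoder has error at most $\varepsilon(\mathbf s)+\delta$.*

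*Proof.* **Construction.** Fix a small $\gamma>0$ and set aside $n_0=\lceil\gamma/w\rceil$ *reference* items. Call the others *ordinary*. After ignoring fewer than $m$ of them, we may assume that their number is divisible by $m-1$. Divide them into groups $V_1,\dots,V_m$ with asymptotic proportions $n_i/N$. We make two kinds of queries.

- There are $\lfloor n/(Nw)\rfloor$ independent ordinary queries. Each takes a uniform item of $V_i$ in position $i$, for every $i$.
- For each reference item $r$, we independently partition the ordinary items into random ordered $(m-1)$-tuples. Each tuple is queried together with $r$, which takes position 1.

The budget is at most $b(\mathbf s)+m(\gamma+w)/2$. With $w$ fixed and $n\to\infty$, the expected number of queries that share a pair with another query is $O(1)$. We delete these queries, so that $L=1$.

**The reference labels.** Let $X_{r,u}=a_{1j}(Y)$, where $Y$ answers the query containing $r$ and $u$, and $j$ is the position of $u$. By (2.1), $\mathbb E[X_{r,u}\mid\sigma_r,\sigma_u]=w\sigma_r\sigma_u$.

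Condition on the design and the reference labels, and take $r\ne r'$. If both queries for $u$ survive, they share only $u$. Hence $X_{r,u}X_{r',u}$ has mean $w^2\sigma_r\sigma_{r'}$. Each such product is independent of all but $O(1)$ others, so their sum over $u$ has variance $O(n)$. By Chebyshev's inequality, the sign of the sum equals $\sigma_r\sigma_{r'}$ with probability tending to one.

Since $n_0$ does not depend on $n$, we recover all reference labels up to a common sign. That sign does not affect the error, so we treat the reference labels as known.

**The ordinary labels.** Run $k$ rounds of belief propagation on the ordinary items and output the signs. This takes time $O(n)$. When the depth-$k$ neighborhood of an item is a tree, it computes the exact posterior given the answers in that neighborhood. Here neighborhoods are not continued through reference items.

As $n\to\infty$, exploring the neighborhood of a typical item meets no item twice, with probability tending to one. The neighborhood converges to the following branching process. An item of $V_i$ has a Poisson number of ordinary child queries, with mean $1/(wn_i)$. Each brings one new item from every other group. The item also has $n_0$ or $n_0-1$ reference child queries, each with $m-2$ new items.

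Define $z_i^0=0$ and
$$z_i^{k+1}=\gamma+\frac1{n_i}\sum_{j\ne i}F(z_j^k).$$
We claim that, for fixed $k$ and $w\to0$, the posterior mean of an item of $V_i$ given $k$ generations below it has mean square at least $F(z_i^k)-o(1)$, and its sign has error at most $G(z_i^k)+o(1)$.

The claim is trivial for $k=0$. For the inductive step, condition on the tree and on the answers in the subtrees of the children. With probability $1-o(1)$ there are $O(1/w)$ child queries, so Lemma 1 applies.

Now view $S$ as a random variable. The posterior means of distinct ordinary children are independent and centered, so all cross terms in $\mathbb ES$ vanish. An ordinary query contributes at least $w\sum_{j\ne i}(F(z_j^k)-o(1))$ in expectation, and a reference query contributes at least $w$. Thus $\mathbb ES\ge z_i^{k+1}-o(1)$. The contributions are independent and of size $O(w)$, and their number is Poisson or fixed, with mean $O(1/w)$. Hence $\operatorname{Var}S=O(w)$, and the claim follows.

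The vectors $z^k$ increase to a finite fixed point $z$. Suppose that $\beta=\min_iz_i/s_i<1$. Concavity gives $F(z_j)\ge\beta F(s_j)$, so $z_i\ge\gamma+\beta s_i$ for all $i$. This contradicts the definition of $\beta$, and therefore $z\ge\mathbf s$.

Choose $\gamma$ small, then $k$ large, then $w$ small, and then $n$ large. This proves the error bound on average over the design, and hence for some fixed design. ∎

**Remark:** If all $s_i$ equal $s$, then $b(\mathbf s)=s/(2F(s))$ and $\varepsilon(\mathbf s)=G(s)$. The groups are then unnecessary. Uniformly random ordinary queries give the same Poisson degrees and the same recursion.

**Proof of Theorem 2.** We may divide the ordinary items into finitely many parts and use a different pattern in each, with common reference items. We may also guess the labels of one part. So every point in the convex hull of $(0,1/2)$ and the points $(b(\mathbf s),\varepsilon(\mathbf s))$ can be approached.

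Let $f(b)$ be the infimum of the error over the points of this hull with budget at most $b$. The function $f$ is convex and non-increasing, and hence continuous for $b>0$. It suffices to prove that $f(b)\le\mathcal E_m(b)$.

Take a supporting line $b'\mapsto\lambda-\mu b'$ of $f$ at $b$. Then $\mu\ge0$ and $0\le\lambda\le1/2$. Every pattern satisfies $\varepsilon(\mathbf s)\ge\lambda-\mu b(\mathbf s)$, which means that
$$\sum_{i\ne j}\frac{\lambda-G(s_i)}{s_i}F(s_j)\le\mu\binom m2.\tag{C.1}$$
If $\lambda=1/2$, the left side diverges as $s_1\to0$. So $\lambda<1/2$. By continuity, (C.1) extends to $(0,\infty]^m$.

In the maximum defining $\mu_m(\lambda)$, replace every $s_i$ with $G(s_i)\ge\lambda$ by $\infty$. This does not decrease the sum, and afterwards the positive parts can be dropped. Hence $\mu_m(\lambda)\le\mu$, and $f(b)=\lambda-\mu b\le\mathcal E_m(b)$. ∎

## D Proof Details: Theorem 3

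Taking all coordinates equal in (4.1) gives $\mu_m(\lambda)\ge2F(s)\psi_\lambda(s)$. Hence $\mathcal E_m(s/(2F(s)))\le G(s)$ for every $s>0$. The convex, non-increasing function $\mathcal E_m$ thus tends to zero, so it is strictly decreasing wherever it is positive. With Theorems 1 and 2, this proves (5.1). It also shows that $B_m\le B_{\rm rand}$.

### D.1 Random Queries

The remark after Proposition 2 shows that any budget above $B_{\rm rand}(\varepsilon)$ suffices. Also, $B_{\rm rand}>1/2$ because $F(s)<s$.

For the converse, fix $b<B_{\rm rand}(\varepsilon)$. As $n\to\infty$, the random queries have multiplicity at most two with high probability. Their contribution to $d_u$ has mean at most $2b$ and variance $O(w)$. The remaining queries contribute a vanishing amount to the average of $d_u$. Writing bars for averages over the items, we get
$$\bar s=\frac1n\sum_ud_ux_u\le2b\bar x+o(1).$$
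Apply Proposition 1 and Jensen's inequality, letting $\tau\to0$ and $D\to\infty$ after $\eta\to0$. This gives $\bar x\le F(\bar s)+o(1)$ and $\bar e\ge G(\bar s)-o(1)$.

Every limit point $s'$ of $\bar s$ therefore satisfies $s'\le2bF(s')$. Since $s/F(s)$ is strictly increasing, $s'<s_0$. By (B.5), the limiting error exceeds $\varepsilon$. This proves part 1.

### D.2 The Range of the Exchange Rate

Put $c_m=\lfloor m^2/4\rfloor/\binom m2$. Each unordered pair contributes at most $\mu_2(\lambda)$ to the sum in (4.1), so $\mu_m\le\mu_2$.

Conversely, let $(s,s')$ attain $\mu_2(\lambda)$. Set $\lfloor m/2\rfloor$ coordinates equal to $s$ and the rest equal to $s'$. All terms are nonnegative, so $\mu_m\ge c_m\mu_2$. Part 2 follows from (5.1).

### D.3 Error Close to One Half

Let $\beta=1/2-\lambda\to0$ and $\Psi=\max\psi_\lambda$. We have $1/2-G(s)\le\sqrt{s/(2\pi)}$, with asymptotic equality as $s\to0$. The function $(\sqrt{s/(2\pi)}-\beta)/s$ has maximum $1/(8\pi\beta)$, attained at $s=8\pi\beta^2$. Hence $\Psi\sim1/(8\pi\beta)$.

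Setting $\lfloor m/2\rfloor$ coordinates to $\infty$ and the rest to a maximizer of $\psi_\lambda$ gives $\mu_m\ge c_m\Psi$.

For an upper bound, fix $a>0$. A coordinate below $a$ has $F\le a$, and any other coordinate has $\psi_\lambda\le1/(2a)$. At most $\lfloor m^2/4\rfloor$ ordered pairs have $s_i<a\le s_j$. So the sum in (4.1) is at most
$$\Psi\big(\lfloor m^2/4\rfloor+m^2a\big)+\frac{m^2}{2a}.$$
Letting $\beta\to0$ and then $a\to0$ gives $\mu_m\sim c_m/(8\pi\beta)$. With $\Delta=1/2-\varepsilon\to0$, we conclude that
$$B_m(\varepsilon)\sim\sup_{0<\beta<\Delta}\frac{8\pi\beta(\Delta-\beta)}{c_m}=\frac{2\pi\Delta^2}{c_m}.$$
This proves part 3.

### D.4 A Dual Certificate for Error at Most 5%

Here $s_0>2.7$. We exhibit a value of $\lambda$ for which equal levels are optimal in (4.1).

**Preliminary bounds.** Let $\omega(s)=sg(s)$, which decreases for $s\ge1$. By (A.1), $F'=Kg$, where
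$$K(s)=2\int_{-\infty}^{\infty}\operatorname{sech}^3(y)\,e^{-y^2/(2s)}\,dy\le\pi.$$
Integrating gives $1-F\le\pi G$.

The quantity $2s^2K'/K$ is the second moment of the density proportional to the integrand. That integrand is $\operatorname{sech}^2y$ times a decreasing function of $|y|$. So the second moment is at most that of $\frac12\operatorname{sech}^2y$, which is $\pi^2/12<1$. For $s\ge2$ we obtain
$$\frac{sF'}F\le\frac{\pi\omega}{1-\pi G}\le4.2\,\omega,\qquad\frac{sK'}K\le\frac1{2s}.\tag{D.1}$$

**The certificate.** Set
$$\lambda=G(s_0)+\frac{\omega(s_0)}{1-s_0F'(s_0)/F(s_0)},\qquad\psi=\psi_\lambda.$$
Since $G(2.7)<0.0502$ and $\omega(2.7)<0.085$, the first inequality in (D.1) gives $\varepsilon<\lambda<0.175$. This choice of $\lambda$ makes $(F\psi)'(s_0)=0$. We claim that
$$\Gamma(s):=\frac{F(s)^2}{F(s_0)^2}+\frac{\psi(s)^2}{\psi(s_0)^2}\le2\qquad\text{for all }s.\tag{D.2}$$

Given (D.2), Cauchy–Schwarz yields
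$$F(s)\psi(s')+\psi(s)F(s')\le2F(s_0)\psi(s_0)\qquad\text{for all }s,s'.$$
Thus $\mu_m(\lambda)\le2F(s_0)(\lambda-\varepsilon)/s_0$. By (5.1), $B_m(\varepsilon)\ge s_0/(2F(s_0))$, which proves part 4.

**Proof of (D.2).** Where $\psi>0$, we have $\psi'=-(\lambda-G-\omega)/s^2$. The function $G+\omega$ has derivative $sg'<0$ and tends to zero. Also, $G(2)+\omega(2)>0.18>\lambda$. So there is $s_*\in(2,s_0)$ such that $\psi$ is non-decreasing up to $s_*$ and decreasing afterwards. In particular, $\Gamma$ increases on $[0,s_*]$.

For $s>s_*$,
$$\Gamma'=2FF'\Big(\frac1{F(s_0)^2}-\frac J{\psi(s_0)^2}\Big),\qquad J=\frac{-\psi\psi'}{FF'}=\frac{(\lambda-G)(\lambda-G-\omega)}{s^3FKg}.$$
Since $\Gamma'(s_0)=0$ and $\Gamma(s_0)=2$, it suffices to show that $J$ increases on $(s_*,\infty)$. Using $-sg'/g=(s+1)/2$, we find
$$s(\ln J)'=\frac\omega{\lambda-G}+\frac{(s+1)\,\omega}{2(\lambda-G-\omega)}+\frac{s-5}2-\frac{sF'}F-\frac{sK'}K.$$
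The first term exceeds $5\omega$, and so it exceeds $sF'/F$. By (D.1), it remains to check that
$$\frac\omega{\lambda-G-\omega}>\frac{5-s+1/s}{s+1}\qquad\text{for }s>s_*.\tag{D.3}$$

The left side is positive and decreasing. The right side decreases while it is positive, and it is negative for $s\ge5.29$. On each interval below, intersected with $(s_*,\infty)$, we bound the left side at the right endpoint, with $\lambda$ replaced by $0.175$. We bound the right side at the left endpoint.

The values of $G$ and $\omega$ are rounded down. They come from the normal tables at $\sqrt s=1.7,\ 1.9,\ 2.1,\ 2.3$, using $\omega(s)=\frac12\sqrt s\,\varphi(\sqrt s)$, where $\varphi$ is the standard normal density.

| Interval | $G$ at right end | $\omega$ at right end | Left side at least | Right side at most |
|---|---|---|---|---|
| $[2,\,2.89]$ | 0.0445 | 0.0799 | 1.57 | 1.17 |
| $[2.89,\,3.61]$ | 0.0287 | 0.0623 | 0.74 | 0.64 |
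| $[3.61,\,4.41]$ | 0.0178 | 0.0461 | 0.41 | 0.37 |
| $[4.41,\,5.29]$ | 0.0107 | 0.0325 | 0.24 | 0.16 |

This proves (D.3), and hence (D.2). The proof of Theorem 3 is complete. ∎
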